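# Statistical and Computational Thresholds for Selecting the Number of Principal Components in Functional Data

Claude

*Autonomous unpublished manuscript*

**Abstract**

A criterion for the number of functional principal components should be computable and should notice weak components. We determine how far these aims are compatible. Consider $n$ centered sub-Gaussian curves, each observed with error at $m$ uniform random times, where $2\le m\le n^{3/2}$, and put $M=nm^2$. The curves have Besov smoothness of type $B^s_{q,\infty}$ with $s\ge1$ and $1\le q<2$, which covers bounded variation. Up to logarithmic factors, consistent selection is possible exactly when the smallest nonzero eigenvalue exceeds $M^{-2s/(4s+1)}$. For constant error variance and a bounded number of components, we construct an adaptive polynomial-time criterion that loses, apart from logarithms, only the factor $\min\{m,M^{1/(4s+2-2/q)}\}^{(1/q-1/2)/(4s+1)}$. Computation therefore costs at most logarithmic factors for sparse data. Under the partite planted clique hypothesis, no polynomial-time selector improves on this criterion by a power of $M$. For dense data the ordinary planted clique hypothesis suffices. If the error variance may change with time, the ordinary hypothesis forces the dense-data loss for every $m$. The same criterion attains this threshold too, up to logarithms, even with a diverging number of components.

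**Key Words:** Besov space; Functional data analysis; Information criterion; Minimax rate; Planted clique; Principal components.

**Short title:** Computational Limits of Order Selection

## 1 Introduction

Functional principal component analysis (FPCA) represents a sample of curves by a few random scores, and every application has to decide how many. This is difficult when the curves are seen only through noisy values at scattered times. Yao, Müller and Wang (2005) used a pseudo-AIC, and Hall and Vial (2006) explained how small components are confounded with noise. Li, Wang and Carroll (2013) developed a consistency theory for information criteria in this setting. It includes a marginal criterion for any sampling frequency, and versions of the criteria of Bai and Ng (2002) for dense data. Their model has a constant error variance, and their marginal criterion measures the part of the variance function that $p$ components leave unexplained.

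Later work includes the rank test of Chakraborty and Panaretos (2022) for a common grid, which allows unequal error variances, and the ladle estimator of Zhang, Sang and Qin (2025). Zhou, Wei and Yao (2025) and Yan and Yao (2026) treat the estimation of eigenfunctions with diverging index, the latter with minimax rates. These results do not say how weak a component can be before every usable criterion miscounts.

We study that question for curves that may have jumps or sharp peaks. Local features of this kind led Morris et al. (2003) to use wavelets for colon carcinogenesis data. We take "usable" to mean computable in polynomial time. The answer depends on the sampling frequency in an unexpected way. For $n$ curves of bounded variation with $m$ points each, the thresholds for the smallest nonzero eigenvalue are as follows, where $M=nm^2$.

| Design | Any selector | Polynomial time, constant error variance | Polynomial time, varying error variance |
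|---|---|---|---|
| $m$ bounded | $M^{-2/5}$ | $M^{-2/5}$ | $M^{-3/8}$ |
| $m\le n^{1/2}$ | $M^{-2/5}$ | $m^{1/10}M^{-2/5}$ | $M^{-3/8}$ |
| $n^{1/2}\le m\le n^{3/2}$ | $M^{-2/5}$ | $M^{-3/8}$ | $M^{-3/8}$ |

The entries hold up to factors $M^{o(1)}$, for centered sub-Gaussian curves and uniform observation times. The constant-variance column assumes a bounded number of components. The polynomial-time lower bounds rest on the planted clique hypotheses of Section 3.3, and everything else is unconditional.

With constant error variance, the statistical threshold is thus the same function of $M$ for sparse and dense data, but the computational threshold is not. For sparse data an efficient criterion is nearly optimal. Once $m$ grows like a power of $n$, none is, under the stated hypotheses.

The closest results on computation concern sparse principal components of vectors. Johnstone and Lu (2009) introduced screening by wavelet coefficient variances. Reductions from planted clique are due to Berthet and Rigollet (2013), Gao, Ma and Zhou (2017), Brennan, Bresler and Huleihel (2018) and Brennan and Bresler (2019); see Bresler and Harbuzova (2025) for a recent account. In those papers every coordinate of every vector is observed, whereas here a curve may supply only two values. Our two extreme exponents have the same form as the signal detection exponents for Sobolev balls (Ingster and Suslina, 2003) and Besov balls (Lepski and Spokoiny, 1999). Here both arise for a single class of curves, and the sampling frequency interpolates between them.

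Two constructions produce this interpolation. The first uses the residual variance function locally, to find where an unexplained component lies. The second converts a random graph into functional data with either one or two components, in such a way that the variance function cannot reveal which.

Section 2 describes the model. Section 3.1 gives the statistical threshold, Section 3.2 the efficient criterion, and Section 3.3 the computational lower bounds. Section 4 contains a summary and treats a diverging number of components. The proofs are in the **Supplementary Material**.

## 2 Functional principal component analysis

### 2.1 Data and model assumptions

Let $X_1,\ldots,X_n$ be independent copies of a process $X$ on $[0,1]$. Its covariance operator $R$ has nonzero eigenvalues $\omega_1\ge\cdots\ge\omega_{p_0}$, which need not be distinct. We observe the times $t_{ij}$ and
$$W_{ij}=X_i(t_{ij})+U_{ij},\qquad i=1,\ldots,n,\quad j=1,\ldots,m.$$
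Throughout, $m=m(n)$ satisfies $2\le m\le n^{3/2}$, and we write $M=nm^2$ and $\ell=\log n$. Then
$$M^{1/4}\le n,\qquad nm=(nM)^{1/2}\ge M^{5/8}. \tag{1}$$

Let $\phi_1,\phi_2,\ldots$ be an orthonormal wavelet basis on $[0,1]$ as in Cohen, Daubechies and Vial (1993). It starts with $k_0$ scaling functions, where $k_0$ is a fixed, sufficiently large power of two. For a power of two $d\ge k_0$, *level* $d$ consists of the indices $d<\lambda\le2d$. We use only the following standard properties, in which $c_0$, $c_1$ and $C$ depend on the basis.

(W.1) At level $d$, $|\phi_\lambda|\le Cd^{1/2}$, and $\phi_\lambda$ vanishes outside an interval $Q_\lambda\subset[0,1]$ of length $c_0/d$. Each point lies in at most $C$ of these intervals.

(W.2) Let $D\ge k_0$ be a power of two and let $h\in\operatorname{span}(\phi_1,\ldots,\phi_D)$. The suprema of $h^2$ over $D$ equal cells of $[0,1]$ sum to at most $CD\|h\|^2$.

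(W.3) For every large power of two $d$, each of $d$ equal cells contains the support of a wavelet of level $c_1d$.

Put $v_\lambda=\operatorname{var}\langle X,\phi_\lambda\rangle$. Fix $s\ge1$, $1\le q<2$, $L>0$, $K\ge2$ and $p_{\max}\ge2$, and consider these conditions.

(C.1) The pairs $(t_{ij},U_{ij})$ are independent, identically distributed, and independent of the curves. The times are uniform on $[0,1]$. Also $\mathrm E(U\mid t)=0$ and $\mathrm E\{\exp(U^2/K^2)\mid t\}\le2$.

(C.2) $\mathrm EX=0$ and $\mathrm E\exp(\|X\|_\infty^2/K^2)\le2$. For every $h\in L^2$, the sub-Gaussian norm of $\langle X,h\rangle$ is at most $K\langle h,Rh\rangle^{1/2}$.

(C.3) $\sum_{\lambda\ge d}v_\lambda^{q/2}\le L^qd^{1-q(s+1/2)}$ for all integers $d\ge1$.

(C.4) $\mathrm E(U^2\mid t)=\sigma_u^2$ is an unknown constant, and $p_0\le p_{\max}$.

For a sufficiently regular basis, (C.3) holds when $\sum_j\omega_j^{1/2}\|\psi_j\|_{B^s_{q,\infty}}$ is at most a small multiple of $L$, where the $\psi_j$ are the eigenfunctions. The case $s=q=1$ covers bounded variation.

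Let $\mathcal P_{\rm var}(\rho)$ be the class of distributions that satisfy (C.1)–(C.3) and have all nonzero eigenvalues at least $\rho$. Let $\mathcal P_{\rm con}(\rho)$ be the subclass that also satisfies (C.4). The error of a selector over a class is
$$\operatorname{err}(\widehat p,\mathcal P)=\sup_{P\in\mathcal P}\operatorname{pr}_P(\widehat p\ne p_0).$$

With $\vartheta=1/q-1/2$, define three dimensions, all at most $M^{1/4}$:
$$d_{\rm stat}=M^{1/(4s+1)},\qquad d_{\rm var}=M^{1/(4s+1-2\vartheta)},\qquad d_{\rm con}=\min\{(Mm^{2\vartheta})^{1/(4s+1)},d_{\rm var}\}.$$
The corresponding thresholds are $(d/M)^{1/2}$, that is,
$$\rho_{\rm stat}=M^{-\frac{2s}{4s+1}},\qquad \rho_{\rm var}=M^{-\frac{2s-\vartheta}{4s+1-2\vartheta}},\qquad \rho_{\rm con}=\rho_{\rm stat}\min(m,d_{\rm var})^{\frac{\vartheta}{4s+1}}. \tag{2}$$
For bounded $m$ we have $\rho_{\rm con}\asymp\rho_{\rm stat}$. We have $m\ge d_{\rm var}$, and hence $\rho_{\rm con}=\rho_{\rm var}$, exactly when $m\ge n^{1/(4s-2/q)}$. This is what we mean by dense data.

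### 2.2 FPCA on a set of wavelets

Let $m_1=\lfloor m/2\rfloor$. The two halves of a curve's observations give two estimates of $\langle X_i,h\rangle$:
$$x_i(h)=m_1^{-1}\sum_{j=1}^{m_1}W_{ij}h(t_{ij}),\qquad y_i(h)=m_1^{-1}\sum_{j=m_1+1}^{2m_1}W_{ij}h(t_{ij}).$$
Using the first $n_0=\lfloor n/2\rfloor$ curves, define the symmetric covariance estimator $\widehat R$ by
$$\langle h,\widehat Rh\rangle=n_0^{-1}\sum_{i\le n_0}x_i(h)y_i(h).$$
For a finite index set $I$, let $\mathcal H_I=\operatorname{span}(\phi_\lambda:\lambda\in I)$. Write $\widehat\omega_1(I)\ge\widehat\omega_2(I)\ge\cdots$ for the eigenvalues of this quadratic form on $\mathcal H_I$.

Let $\mathcal K$ be the set of powers of two in $[k_0,M^{1/4}]$. For $k\in\mathcal K$, let $D_k$ be the largest power of two not exceeding $(M/k)^{1/2}$. We call $(I,k)$ *admissible* if $k\in\mathcal K$, $I\subset\{1,\ldots,D_k\}$ and $|I|\le k\ell^2$.

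## 3 Methodology

### 3.1 A marginal criterion and the statistical threshold

For an admissible pair, define
$$IC(p;I,k)=-\sum_{j\le p}\widehat\omega_j(I)+pg_k,\qquad g_k=\ell^7(k/M)^{1/2},\qquad 0\le p\le|I|. \tag{3}$$
Up to a term free of $p$, the first part has the form of the marginal residual variance of Li et al. (2013). The smallest minimizer, denoted $\widehat p(I,k)$, counts the eigenvalues that exceed $g_k$.

**Proposition 1** *Assume (C.1), (C.2) and $p_0\le2n^{4/5}$. With probability tending to one, uniformly over such distributions,*
$$\tfrac14\langle h,Rh\rangle-g_k\le\langle h,\widehat Rh\rangle\le2\langle h,Rh\rangle+g_k \tag{4}$$
*for all admissible $(I,k)$ and all $h\in\mathcal H_I$ of norm one. On this event $\widehat p(I,k)\le p_0$, with equality if $\omega_{p_0}>8g_k+\sum_{\lambda\notin I}v_\lambda$.*

We may therefore maximize $\widehat p(I,k)$ over any family of admissible pairs, including a data-dependent family, without overfitting. Let $\widehat p_{\rm all}$ be the maximum over all admissible pairs.

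**Theorem 1** *Let $2\le m\le n^{3/2}$. Then $\operatorname{err}\{\widehat p_{\rm all},\mathcal P_{\rm var}(\ell^8\rho_{\rm stat})\}\to0$. Conversely, every selector satisfies*
$$\liminf_{n\to\infty}\operatorname{err}\{\widehat p,\mathcal P_{\rm con}(\ell^{-5}\rho_{\rm stat})\}\ge1/2.$$

Since $\mathcal P_{\rm con}(\rho)\subset\mathcal P_{\rm var}(\rho)$, both models have statistical threshold $\rho_{\rm stat}$. The search that defines $\widehat p_{\rm all}$ is, however, exhaustive.

### 3.2 A criterion based on local residual variances

We now keep only two sets for each $k\in\mathcal K$. The first, $I_k^{\rm diag}$, follows Johnstone and Lu (2009). It contains $1,\ldots,k$ and the $k$ indices in $(k,D_k]$ with the largest values of $\langle\phi_\lambda,\widehat R\phi_\lambda\rangle$.

The second uses the squared observations, which $\widehat R$ discards. An interval of length $1/d$ contains about $nm/d$ observations, while a pair of such intervals contains about $nm^2/d^2$ within-curve pairs. When $m<d$, the squares are thus the better guide to the location of a component. To use them, we must first subtract the variance due to the components already found.

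Divide the curves not used in $\widehat R$ into $b_n=\lceil\log_2\ell\rceil$ batches of size $\nu=\lfloor n/(2b_n)\rfloor$. For a given $k$, start with $I_0=\{1,\ldots,k\}$. For $b=1,\ldots,b_n$, carry out three steps.

1. Put $\widetilde p=\widehat p(I_{b-1},k)$. Let $e_1,\ldots,e_{\widetilde p}$ be the leading orthonormal eigenfunctions of $\widehat R$ on $\mathcal H_{I_{b-1}}$, and let $\Pi$ be the projection onto their span.

2. For $k<\lambda\le D_k$, put $h_{l\lambda}=(2\,\mathrm{Id}-\Pi)(1_{Q_\lambda}e_l)$. With $i$ running over batch $b$, compute
$$\widehat r_\lambda=\frac1{\nu m}\sum_{i,j}W_{ij}^2\,1(t_{ij}\in Q_\lambda)-\frac1\nu\sum_{l\le\widetilde p}\sum_ix_i(h_{l\lambda})y_i(e_l). \tag{5}$$

3. Call $\lambda$ *ordinary* if $\sum_l\int_{Q_\lambda}e_l^2\le\widetilde p/k$. At each level $d$ with $k\le d<D_k$, add to $I_{b-1}$ every index that is not ordinary. Add also the $k$ ordinary indices with the largest $\widehat r_\lambda$, or all of them if there are fewer than $k$. The result is $I_b$.

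The statistic (5) estimates $\sigma_u^2|Q_\lambda|+\mathrm E\int_{Q_\lambda}(X-\Pi X)^2$. Its first term is constant within a level, so $\sigma_u^2$ need not be estimated.

Put $I_k^{\rm loc}=I_{b_n}$. By (W.1), each round adds $O(k)$ indices per level, so all the pairs $(I_b,k)$ are admissible for large $n$. Define
$$\widehat p_{\rm fast}=\max_{k\in\mathcal K}\max\{\widehat p(I_k^{\rm diag},k),\widehat p(I_k^{\rm loc},k)\}.$$
This selector runs in polynomial time. It does not use $s,q,L,K$ or $p_{\max}$, and it is not told whether the error variance is constant.

**Theorem 2** *Let $2\le m\le n^{3/2}$. There is an absolute constant $c_*$ such that*

*(i)* $\operatorname{err}\{\widehat p_{\rm fast},\mathcal P_{\rm var}(\ell^{c_*}\rho_{\rm var})\}\to0$;

*(ii)* $\operatorname{err}\{\widehat p_{\rm fast},\mathcal P_{\rm con}(\ell^{c_*}\rho_{\rm con})\}\to0$.

### 3.3 Limits of polynomial-time criteria

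We work with exact real arithmetic. Elementary functions, uniform and normal sampling, and evaluations and integrals of the basis functions and their products are treated as available operations. A spectral decomposition is counted as taking polynomial time. We assume that $m(n)$ is computable in polynomial time.

Let $N$ run through the powers of two. Let $\kappa_0(N)$ be a power of two, computable in polynomial time, with $\kappa_0=O(N^{1/2-\varepsilon})$ for some $\varepsilon>0$. Under the null hypothesis, a graph on $N$ vertices has independent edges of probability $1/2$. Under the alternative, $\kappa_0$ of its vertices are then joined into a clique. The two hardness hypotheses assert the following for every such $\kappa_0$.

(H.1) If the clique is a uniformly random subset, the sum of the two error probabilities of every randomized polynomial-time test has lower limit at least $2/3$.

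(H.2) The same holds if the vertices form $\kappa_0$ consecutive groups of equal size, and the clique takes one uniformly random vertex from each group.

Hypothesis (H.1) is the planted clique hypothesis, in the form used by Gao et al. (2017). Hypothesis (H.2) is the partite version of Brennan and Bresler (2020). Both are unproved conjectures.

**Theorem 3** *Let $2\le m\le n^{3/2}$ and $\varepsilon>0$, and let $\widehat p$ be any randomized polynomial-time selector.*

*(i) Under (H.1), $\limsup_n\operatorname{err}\{\widehat p,\mathcal P_{\rm var}(M^{-\varepsilon}\rho_{\rm var})\}\ge1/6$.*

*(ii) Under (H.2), $\limsup_n\operatorname{err}\{\widehat p,\mathcal P_{\rm con}(M^{-\varepsilon}\rho_{\rm con})\}\ge1/6$. If $m\ge n^{1/(4s-2/q)}$, then (H.1) suffices.*

*These bounds hold even when the curves and errors are Gaussian and $p_0\in\{1,2\}$.*

Theorems 2 and 3 match in the exponent over the whole range of $m$. Theorem 3 places no restriction on the smoother, likelihood or penalty. It applies in particular to any polynomial-time implementation of the criteria of Li et al. (2013).

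## 4 Summary

### 4.1 Main conclusions

For constant error variance and a bounded number of components, and under (H.2), the price of polynomial time is the factor $\min(m,d_{\rm var})^{\vartheta/(4s+1)}$, up to $M^{o(1)}$. Knowing that the error variance is constant does not change the statistical exponent. It does improve the computational exponent when $m$ is polynomially smaller than $d_{\rm var}$.

We have assumed a known mean, uniform times, a common $m\le n^{3/2}$ and sub-Gaussian tails. The powers of $\log n$ were chosen to shorten the proofs. The penalty in (3) serves to locate the thresholds and has not been calibrated for practical sample sizes.

### 4.2 The case $p_0\to\infty$

Li et al. (2013, Section 6.2) consider eigenvalues of order $j^{-\alpha}$, with $p_0^{2\alpha+3}/\min(n,m)\to0$ and a penalty that depends on $\alpha$. They ask for a criterion that does not need $\alpha$.

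Theorem 2(i) imposes no bound on $p_0$ and no eigenvalue gaps. Suppose that (C.1)–(C.3) hold and that $\omega_j\ge C^{-1}j^{-\alpha}$ for $j\le p_0$. Then $\widehat p_{\rm fast}$ is consistent whenever $p_0^\alpha\ell^{c_*}\rho_{\rm var}\to0$, and this allows bounded $m$. Their growth condition implies ours, because it gives $p_0^\alpha=O(M^{1/6})$, while $\rho_{\rm var}\le M^{-3/8}$. This answers their question for the decay rates compatible with (C.3).

# Supplementary Material

Throughout, $n$ is large, and $C$ depends only on $s,q,L,K,p_{\max}$ and the basis. We write $x\lesssim y$ if $x\le C\ell^cy$ for an absolute constant $c$. All probability bounds are uniform over the class under consideration.

Besides Bernstein's inequality and symmetrization, we use three standard facts.

(F.1) For independent vectors $\epsilon,\epsilon'$ of random signs and a fixed matrix $A$, the probability that $|\epsilon^{\rm T}A\epsilon'|>C(x^{1/2}\|A\|_F+x\|A\|)$ is at most $2e^{-x}$ (Vershynin, 2018, Theorem 6.2.1).

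(F.2) Take $\nu$ independent isotropic vectors of bounded sub-Gaussian norm in dimension $o(\nu)$. Their sample second moment matrix has all eigenvalues in $[1/2,3/2]$, except with probability $2e^{-\nu/C}$ (Vershynin, 2018, Theorem 4.6.1).

(F.3) Let a $d_1\times d_2$ matrix have independent centered normal entries, with all row and column sums of variances at most $\sigma^2$. Its norm exceeds $x$ with probability at most $(d_1+d_2)e^{-x^2/(2\sigma^2)}$ (Tropp, 2012, Section 4).

## S.1 Technical lemmas

**Lemma S.1.1** *Cut $[0,1]$ into $d\le M^{1/2}$ equal cells. Let $n_{ia}$ count the times of curve $i$ in cell $a$. Let $P_{aa'}$ count the triples $(i,j,j')$ with $j\ne j'$, $t_{ij}$ in cell $a$ and $t_{ij'}$ in cell $a'$. With probability at least $1-n^{-20}$, for all $i,a,a'$,*
$$n_{ia}\le C(m/d+\ell),\qquad\sum_in_{ia}\le Cnm/d,\qquad P_{aa'}\le C\ell^3M/d^2.$$

**Proof:** A sum of independent variables in $[0,b]$ with mean $\mu$ exceeds $2\mu+Cbx$ with probability at most $e^{-x}$. Taking $b=1$ and $x=C\ell$ gives the first two bounds, since $nm/d\ge n^{1/2}$.

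Each curve contributes to $P_{aa'}$ a variable with mean at most $m^2/d^2$. Truncating it at $b=C^2(m/d+\ell)^2$ changes nothing when the first bound holds. Hence $P_{aa'}\le2M/d^2+C\ell(m/d+\ell)^2$. This gives the third bound, because $m^2\le M$ and $d^2\le M$. ∎

Write $T(I)=\sum_{\lambda\notin I}v_\lambda$. Let $\omega_j(I)$ be the eigenvalues of $R$ compressed to $\mathcal H_I$, with $\omega_j(I)=0$ for $j>|I|$.

**Lemma S.1.2** *Assume (C.3). Let $k\in\mathcal K$ and $\rho=(k/M)^{1/2}$.*

*(a) $\omega_j(I)\ge\omega_j-T(I)$.*

*(b) At most $k$ indices $\lambda>k$ have $v_\lambda>L^2k^{-2s-1}$.*

*(c) If $I\supset\{1,\ldots,k\}$, and $v_\lambda\le x$ for all $\lambda\le D_k$ outside $I$, then $T(I)\le C(kx)^{1-q/2}k^{-qs}+C\rho$.*

*(d) If $w\ge1$ and $k^{4s+1}\asymp Mw^{2\vartheta}$, then $k^{-2s}\le C\rho$ and $(w^{1/2}\rho)^{1-q/2}k^{-qs}\le C\rho$.*

**Proof:** Let $\Pi_I$ be the projection onto $\mathcal H_I$. The compression of $R$ has the same nonzero eigenvalues as $R^{1/2}\Pi_IR^{1/2}$. The difference $R-R^{1/2}\Pi_IR^{1/2}$ is positive with trace $T(I)$, so Weyl's inequality gives (a). Part (b) is immediate from (C.3).

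In (c), the omitted indices up to $D_k$ contribute at most $x^{1-q/2}L^qk^{1-q(s+1/2)}$. The remaining indices contribute at most
$$\Big(\sum_{\lambda>D_k}v_\lambda^{q/2}\Big)^{2/q}\le L^2D_k^{2/q-2s-1}\le L^2/D_k\le2L^2\rho.$$
For (d), use $k^{-2s}\asymp\rho w^{-\vartheta}$ and $q\vartheta=1-q/2$. ∎

The next lemma converts a Gaussian matrix into functional data, and it underlies all our lower bounds. The value $\eta=1$ gives constant error variance, while $\eta=0$ lets it vary. For a power of two $d\le M^{1/4}$ with $d\to\infty$, put
$$w=\begin{cases}\min(m,d),&\eta=1,\\ d,&\eta=0,\end{cases}\qquad\sigma_{\rm off}=\frac d{\ell^3M^{1/2}},\qquad\sigma_{\rm diag}=\sigma_{\rm off}(w/d)^{1/2}. \tag{S.1}$$

**Lemma S.1.3** *Let $p\in\{1,2\}$. Let $u_1,\ldots,u_p\in\{0,\pm1\}^d$ have disjoint supports of sizes $\kappa_l\ge\kappa/3$, where $\kappa=\sum_l\kappa_l\ge1$. Suppose that*
$$0<\delta\le\sigma_{\rm off},\qquad\delta\kappa/d\le\ell^{-1}(d/M)^{1/2},\qquad d^{4s+1}(\kappa/d)^{4\vartheta}\le M. \tag{S.2}$$
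*Let $Y$ be a $d\times d$ matrix of independent normal variables with $\mathrm EY=\delta\sum_lu_lu_l^{\rm T}$. Let the standard deviations be $\sigma_{\rm off}$ off the diagonal and $\sigma_{\rm diag}$ on it.*

*There is a randomized polynomial-time map, not depending on $p$, $\delta$ or the $u_l$, whose output on $Y$ is uniformly within $o(1)$ in total variation of a sample from a distribution $P$. This $P$ has Gaussian curves and errors, has $p_0=p$, and belongs to $\mathcal P_{\rm var}\{\delta\kappa/(3d)\}$. If $\eta=1$, it belongs to $\mathcal P_{\rm con}\{\delta\kappa/(3d)\}$.*

**Proof:** By (W.3), choose in each cell $a$ a wavelet $\phi_{\lambda_a}$ of level $c_1d$, and put $f_a=d^{-1/2}\phi_{\lambda_a}$. Then $|f_a|\le C$ and $\|f_a\|^2=1/d$. Write $f=(f_1,\ldots,f_d)^{\rm T}$, $\gamma_l=u_l^{\rm T}f$, $\tau_l=m\kappa_l/d$ and $\tau=m\kappa/d$. By (1) and (S.2),
$$\delta\tau\le(d/n)^{1/2}\le1. \tag{S.3}$$

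*The distribution $P$.* Put $A_l=\sqrt2\delta+\delta^2\tau_l$, which lies in $[\delta,3\delta]$. Let $X=\sum_lA_l^{1/2}\xi_l\gamma_l$ with independent standard normal $\xi_l$. Given $t$, let $U$ be centered normal with variance $1-(1-\eta)\sum_lA_l\gamma_l^2(t)$.

The eigenvalues are $A_l\kappa_l/d\ge\delta\kappa/(3d)$. Conditions (C.1) and (C.2) hold because $\delta\to0$. There are $\kappa$ nonzero variances $v_\lambda$, each at most $3\delta/d$ and all at level $c_1d$. Hence (C.3) follows from
$$(\kappa/d)^{2/q}\delta d^{2s}=(\delta\kappa/d)(\kappa/d)^{2\vartheta}d^{2s}\le1/\ell\to0.$$

*The map.* Draw uniform times $t_{ij}$ and independent standard normal vectors $G_i\in\mathbb R^m$. Let $H_i(Y)$ be the $m\times m$ matrix with entries $f(t_{ij})^{\rm T}Yf(t_{ij'})$, with its diagonal multiplied by $\eta$.

Let $E\in\mathbb R^{d^2}$ list the standardized entries of $Y-\mathrm EY$. Stacking the vectors $H_i(Y-\mathrm EY)G_i$ gives $BE$, where the $nm\times d^2$ matrix $B$ can be computed from the times and the $G_i$. If $\|B\|^2\ge1/2$, return arbitrary data. Otherwise draw $\zeta\sim\mathrm{Normal}(0,\mathrm{Id}/2-BB^{\rm T})$, and return the times together with
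$$W_i=G_i/\sqrt2+H_i(Y)G_i+\zeta_i.$$
In that case, given the times and the $G_i$, the vector $BE+\zeta$ is exactly $\mathrm{Normal}(0,\mathrm{Id}/2)$.

*The norm of $B$.* An observation in cell $a$ involves only row $a$ of $Y$, so $B$ is block diagonal after reordering. In block $a$, consider first the columns $a'\ne a$. They have the same Gram matrix as the $n\times(d-1)$ matrix with entries
$$\sigma_{\rm off}\Big\{\sum_jf_a^2(t_{ij})\Big\}^{1/2}\sum_{j'}f_{a'}(t_{ij'})G_{ij'}.$$
Given the times, these entries are independent and normal, with variances at most $C\sigma_{\rm off}^2n_{ia}n_{ia'}$.

By Lemma S.1.1, the column sums of the variances are at most $C\sigma_{\rm off}^2\ell^3M/d^2=C\ell^{-3}$. The row sums are at most $C\sigma_{\rm off}^2m(m/d+\ell)$. They obey the same bound, because $d\le n$ and $d^2\le nm$. By (F.3), these submatrices have squared norm at most $C\ell^{-2}$ for all $a$, with probability tending to one.

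The remaining column of block $a$ has one entry for each observation in cell $a$. For curve $i$, these entries are normal with variance at most $C\sigma_{\rm diag}^2(n_{ia}-1+\eta)$. A union bound over entries shows that, with probability tending to one, its squared length is at most
$$C\ell\sigma_{\rm diag}^2\Big(P_{aa}+\eta\sum_in_{ia}\Big)\le C\ell\sigma_{\rm off}^2\{\ell^3M/d^2+(m/d)(nm/d)\}\le C\ell^{-2}.$$
Thus $\operatorname{pr}(\|B\|^2\ge1/2)\to0$.

*Comparison with $P$.* Let $\gamma_{il}$ be the vector with entries $\gamma_l(t_{ij})$, and let $\Delta_{il}$ be the diagonal matrix of their squares. Put $\Gamma_{il}=\gamma_{il}\gamma_{il}^{\rm T}-(1-\eta)\Delta_{il}$. Then $H_i(\mathrm EY)=\delta\sum_l\Gamma_{il}$, and $\Gamma_{i1}\Gamma_{i2}=0$ if $p=2$.

Up to $o(1)$ in total variation, the output vectors are therefore independent and centered normal given the times, with covariances
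$$\Sigma_i'=\Big(\mathrm{Id}/\sqrt2+\delta\sum_l\Gamma_{il}\Big)^2+\mathrm{Id}/2.$$
Under $P$ the covariances are $\Sigma_i=\mathrm{Id}+\sum_lA_l\Gamma_{il}$. Hence $\Sigma_i'-\Sigma_i=\delta^2\sum_l(\Gamma_{il}^2-\tau_l\Gamma_{il})$.

Dropping the subscripts on $\Gamma,\gamma$ and $\Delta$, we have
$$\Gamma^2-\tau_l\Gamma=(|\gamma|^2-\tau_l)\gamma\gamma^{\rm T}+(1-\eta)(\Delta^2+\tau_l\Delta-\gamma\gamma^{\rm T}\Delta-\Delta\gamma\gamma^{\rm T}).$$
The Frobenius norm of this matrix is at most $\big||\gamma|^2-\tau_l\big|\,|\gamma|^2+C|\gamma|^2+C(1+\tau_l)|\gamma|$. The variable $|\gamma|^2$ is a sum of independent, bounded, nonnegative variables and has mean $\tau_l$. Its second and fourth central moments are thus at most $C\tau_l$ and $C(\tau_l+\tau_l^2)$. It follows that
$$\mathrm E\|\Sigma_i'-\Sigma_i\|_F^2\le C\delta^4(\tau+\tau^3).$$

Both covariance matrices are at least $\mathrm{Id}/2$. The symmetrized Kullback–Leibler divergence between the two normal laws is therefore
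$$\tfrac12\operatorname{tr}\{\Sigma_i^{-1}(\Sigma_i'-\Sigma_i)\Sigma_i'^{-1}(\Sigma_i'-\Sigma_i)\}\le2\|\Sigma_i'-\Sigma_i\|_F^2.$$
So the divergence between the two samples is at most $Cn\delta^4(\tau+\tau^3)$. By (1), (S.3) and $d\le M^{1/4}$,
$$n\delta^4\tau\le n\sigma_{\rm off}^3(d/n)^{1/2}\le\frac{d^{7/2}}M\to0,\qquad n\delta^4\tau^3\le n\sigma_{\rm off}(d/n)^{3/2}=\frac{d^{5/2}}{\ell^3nm}\to0.$$
Pinsker's inequality completes the proof. ∎

## S.2 Proof of Proposition 1

Let $S=n_0^{-1}\sum_{i\le n_0}X_i\otimes X_i$. Applying (F.2) to the standardized scores gives $R/2\le S\le3R/2$ with probability tending to one.

Fix $k\in\mathcal K$ and write $D=D_k$. Put $\widetilde x_i(h)=x_i(h)-\langle X_i,h\rangle$, and define $\widetilde y_i$ in the same way. Let
$$Z_0=\sup\Big|\sum_i\widetilde x_i(h)\widetilde y_i(h)\Big|,\qquad Z_1=\sup\Big|\sum_i\alpha_i\widetilde x_i(h)\Big|,\qquad Z_2=\sup\Big|\sum_i\alpha_i\widetilde y_i(h)\Big|.$$
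The suprema run over all $I$ with $(I,k)$ admissible, all unit $h\in\mathcal H_I$, and all unit vectors $\alpha$ in $\{(\langle X_i,h'\rangle)_{i\le n_0}:h'\in\mathcal H_I\}$. This last space has dimension at most $|I|$. Expanding the products $x_iy_i$ gives
$$\begin{aligned}|\langle h,(\widehat R-S)h\rangle|&\le\langle h,Sh\rangle^{1/2}(Z_1+Z_2)/n_0^{1/2}+Z_0/n_0\\&\le\tfrac14\langle h,Sh\rangle+(2Z_1^2+2Z_2^2+Z_0)/n_0.\end{aligned} \tag{S.4}$$

We next bound two design quantities, uniformly in $h$. Let $a_i^2(h)$ and $a_i'^2(h)$ be the sums of $W_{ij}^2h^2(t_{ij})$ over the two halves of curve $i$, and let $W_*=\max|W_{ij}|$. Using $D$ cells, (W.2) gives
$$\max_i\max\{a_i^2(h),a_i'^2(h)\}\le\Lambda_1:=CW_*^2D\max n_{ia},\qquad\sum_ia_i^2(h)a_i'^2(h)\le\Lambda_2:=CW_*^4D^2\max P_{aa'}.$$
We have $\mathrm EW_*^8\le C\ell^4$, and all the counts are at most $n^4$. Lemma S.1.1 and the Cauchy–Schwarz inequality therefore yield
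$$\mathrm E\Lambda_1\le C\ell^2(m+D),\qquad\mathrm E\Lambda_2\le C\ell^5M.$$

Now condition on the curves, and symmetrize each half in turn. At the cost of a constant factor, this replaces $\widetilde x_i(h)$ and $\widetilde y_i(h)$ by the corresponding sums $m_1^{-1}\sum_j\epsilon_{ij}W_{ij}h(t_{ij})$ with independent signs. At the cost of another constant, the suprema can be restricted to $1/4$-nets of the unit spheres. The logarithm of the total number of net points is at most $x=Ck\ell^3$.

Condition further on the data. For $Z_0$, each net point gives $m_1^{-2}$ times a bilinear form in the signs. Its matrix is block diagonal, with rank-one blocks of norm $a_i(h)a_i'(h)$. So its squared Frobenius norm is at most $\Lambda_2$, and its operator norm is at most $\Lambda_1$. For $Z_1$ and $Z_2$, each net point gives a weighted sum of signs with variance at most $\Lambda_1/m_1^2$. By (F.1) and Hoeffding's inequality,
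$$\mathrm E(Z_0+Z_1^2+Z_2^2)\le Cm^{-2}\{(x\mathrm E\Lambda_2)^{1/2}+x\mathrm E\Lambda_1\}\le C\ell^5m^{-2}(kM)^{1/2}.$$
Here we used $km\le(kM)^{1/2}$, which holds since $k\le n$, and $kD\le(kM)^{1/2}$.

By Markov's inequality, the last term of (S.4) exceeds $g_k$ with probability at most $C\ell^{-2}$. Since $|\mathcal K|\le C\ell$, a union bound and $R/2\le S\le3R/2$ give (4).

On this event, $\langle h,\widehat Rh\rangle\le g_k\|h\|^2$ on a subspace of $\mathcal H_I$ of codimension at most $p_0$. Hence $\widehat p(I,k)\le p_0$. Also, by Lemma S.1.2(a),
$$\widehat\omega_{p_0}(I)\ge\omega_{p_0}(I)/4-g_k>g_k$$
whenever $\omega_{p_0}>T(I)+8g_k$. ∎

## S.3 Proof of Theorem 1

*Upper bound.* Take $k\in\mathcal K\cap(d_{\rm stat}/2,d_{\rm stat}]$. Let $I$ contain $1,\ldots,k$ and all $\lambda\le D_k$ with $v_\lambda>L^2k^{-2s-1}$. By Lemma S.1.2, $|I|\le2k$ and $T(I)\le C\rho_{\rm stat}$. Part (a) of that lemma with $j=2k+1$ then shows that
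$$p_0\le2k\le2n^{4/5}\quad\text{on }\mathcal P_{\rm var}(\ell\rho_{\rm stat}). \tag{S.5}$$
Proposition 1 therefore applies, and $T(I)+8g_k<\ell^8\rho_{\rm stat}$ proves the claim.

*Lower bound.* We use the second moment method for spiked matrices; see Perry et al. (2018). In Lemma S.1.3 take $\eta=1$, and let $d$ be the largest power of two not exceeding $d_{\rm stat}$. Put
$$\kappa=d,\qquad\delta=\sigma_{\rm off}/(\ell d^{1/2})=\ell^{-4}(d/M)^{1/2}.$$
Then (S.2) holds and $\delta/3\ge\ell^{-5}\rho_{\rm stat}$.

Draw $u$ uniformly from $\{\pm1\}^d$. For $p=1$, take $u_1=u$. For $p=2$, let $u_1$ and $u_2$ be the restrictions of $u$ to the two halves of the index set. Compare either mixture law of $Y$ with the normal law that has the same variances and mean $\delta\,\mathrm{Id}$. The diagonal means agree. With $u'$ an independent copy of $u$, the second moment of the likelihood ratio is thus at most
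$$\prod_{l\le p}\mathrm E\exp\{(u_l^{\rm T}u_l')^2/(\ell^2d)\}\le(1-2\ell^{-2})^{-1}\to1.$$
The two laws of $Y$ are therefore $o(1)$ apart in total variation. By Lemma S.1.3, so are two mixtures of samples from $\mathcal P_{\rm con}(\ell^{-5}\rho_{\rm stat})$, one with $p_0=1$ and one with $p_0=2$. Any selector errs with probability at least $1/2-o(1)$ under one of them. ∎

## S.4 Proof of Theorem 2

We first bound the error of (5). For a given $k$ and round $b$, with $i$ running over batch $b$, put
$$r_\lambda=\nu^{-1}\sum_i\int_{Q_\lambda}(X_i-\Pi X_i)^2.$$

**Lemma S.4.1** *Assume (C.1), (C.2) and (C.4). With probability tending to one,*
$$\big|\widehat r_\lambda-\sigma_u^2|Q_\lambda|-r_\lambda\big|\lesssim(knm)^{-1/2}$$
*for all $k\in\mathcal K$, all rounds in which $\widetilde p\le p_{\max}$, and all ordinary $\lambda$.*

**Proof:** Condition on the data used before round $b$, which fixes the $e_l$. Condition also on the curves of batch $b$. We may assume that $\max_i\|X_i\|_\infty\le C\ell^{1/2}$, since this fails with probability $O(n^{-10})$. Expanding the square gives
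$$\int_{Q_\lambda}(X_i-\Pi X_i)^2=\int_{Q_\lambda}X_i^2-\sum_l\langle X_i,h_{l\lambda}\rangle\langle X_i,e_l\rangle.$$
So the conditional mean of $\widehat r_\lambda$ is $\sigma_u^2|Q_\lambda|+r_\lambda$.

Given $t_{ij}$, the variable $W_{ij}$ has sub-Gaussian norm at most $C\ell^{1/2}$. By Bernstein's inequality, with probability at least $1-n^{-10}$, the first term of (5) deviates from its mean by
$$\lesssim\{|Q_\lambda|/(nm)\}^{1/2}+(nm)^{-1}\lesssim(knm)^{-1/2}.$$
For fixed weights $\alpha_i$ and a fixed function $h$, the same inequality gives, with the same probability,
$$\Big|\sum_i\alpha_i\widetilde x_i(h)\Big|\lesssim m^{-1/2}|\alpha|_2\|h\|+m^{-1}|\alpha|_\infty\|h\|_\infty. \tag{S.6}$$
The same bound holds for $\widetilde y_i$.

Write $h=h_{l\lambda}$, $e=e_l$ and $D=D_k$. Since $\lambda$ is ordinary, $\|h\|\le2(p_{\max}/k)^{1/2}$. By (W.2), $\|h\|_\infty+\|e\|_\infty\le CD^{1/2}$. Using (S.6) for each curve separately gives $\max_i|y_i(e)|\lesssim1+D^{1/2}/m$. By Markov's inequality, $\sum_iy_i^2(e)\le\nu\ell^4$ except with probability $C\ell^{-3}$.

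Now write
$$x_i(h)y_i(e)-\langle X_i,h\rangle\langle X_i,e\rangle=y_i(e)\widetilde x_i(h)+\langle X_i,h\rangle\widetilde y_i(e).$$
Apply (S.6) to the sum of the first terms conditionally on the second halves of the observations, and to the sum of the second terms directly. The average over $i$ is, in absolute value,
$$\lesssim(knm)^{-1/2}+\frac{D^{1/2}}{nm}+\frac DM\lesssim(knm)^{-1/2},$$
because $kD\le(kM)^{1/2}\le nm$.

The Markov bound does not involve $\lambda$ and is used $O(\ell b_n)$ times. The other bounds are used $O(n^3)$ times. A union bound completes the proof. ∎

**Proof of Theorem 2:** We may take $c_*\ge1$, so that (S.5) holds. We work on the event of Proposition 1. It suffices to find a $k$ such that $\rho=(k/M)^{1/2}$ has the required order and one of the two screening sets satisfies $T(I)\lesssim\rho$.

(i) Take $k\in\mathcal K\cap(d_{\rm var}/2,d_{\rm var}]$, and let $\lambda\le D_k$ lie outside $I_k^{\rm diag}$. Counting $\lambda$ itself, at least $k+1$ indices in $(k,D_k]$ have an estimated variance as large as that of $\lambda$. By Lemma S.1.2(b), one of them has true variance at most $L^2k^{-2s-1}$. Applying (4) to singletons at scale $k_0$ gives
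$$v_\lambda\le x:=8L^2k^{-2s-1}+8g_{k_0}.$$
Here $kx\lesssim k^{1/2}\rho$. Lemma S.1.2(c) and (d), with $w=k$, yield $T(I_k^{\rm diag})\lesssim\rho$.

(ii) If $m\ge d_{\rm var}$, part (i) applies. Otherwise take $k\in\mathcal K\cap(d_{\rm con}/2,d_{\rm con}]$, so that $k^{4s+1}\asymp Mm^{2\vartheta}$. In every round $\widetilde p\le p_0\le p_{\max}$, so Lemma S.4.1 applies. By (F.2), we may also assume that $S_b=\nu^{-1}\sum_iX_i\otimes X_i$ lies between $R/2$ and $3R/2$ for every batch.

Consider round $b$. For a unit $h\in\mathcal H_{I_{b-1}}$ orthogonal to the $e_l$, we have $\langle h,\widehat Rh\rangle\le g_k$, and so $\langle h,Rh\rangle\le8g_k$ by (4). Since $R$ has rank at most $p_{\max}$,
$$\operatorname{tr}\{(\mathrm{Id}-\Pi)R(\mathrm{Id}-\Pi)\}\le T(I_{b-1})+8p_{\max}g_k.$$
By (W.1) and $S_b\le3R/2$, the $r_\lambda$ of any one level therefore sum to at most $C\{T(I_{b-1})+g_k\}$.

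Let $\lambda\le D_k$ lie outside $I_b$. It is ordinary, and $k$ other ordinary indices of its level have $\widehat r_{\lambda'}\ge\widehat r_\lambda$. One of these has $r_{\lambda'}\le C\{T(I_{b-1})+g_k\}/k$. Since $|Q_{\lambda'}|=|Q_\lambda|$, Lemma S.4.1 gives
$$r_\lambda\lesssim\{T(I_{b-1})+\rho\}/k+(knm)^{-1/2}.$$
Moreover $\lambda\notin I_{b-1}$, so $\langle X_i,\phi_\lambda\rangle=\langle X_i-\Pi X_i,\phi_\lambda\rangle$. The Cauchy–Schwarz inequality on $Q_\lambda$ then gives $v_\lambda\le2\langle\phi_\lambda,S_b\phi_\lambda\rangle\le2r_\lambda$.

Put $z_b=\max\{1,T(I_b)/\rho\}$. Since $\{k/(nm)\}^{1/2}=m^{1/2}\rho$, we have shown that $kv_\lambda\lesssim z_{b-1}m^{1/2}\rho$. Lemma S.1.2(c) and (d), with $w=m$, now give
$$z_b\le C\ell^cz_{b-1}^{1-q/2}\le C\ell^cz_{b-1}^{1/2},$$
where $C$ and $c$ do not depend on $b$. We have $z_0\le CM^{1/2}\le Cn^2$ and $2^{b_n}\ge\ell$. Iterating yields $z_{b_n}\le C\ell^{2c}$, that is, $T(I_k^{\rm loc})\lesssim\rho$. ∎

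## S.5 Proof of Theorem 3

We use three devices from the literature on planted cliques. Converting bits to normal variables is due to Ma and Wu (2015) and Brennan et al. (2018). Marking adapts the diagonal planting of Brennan et al. (2019). The rotation in Step 2 is a form of the reflection cloning of Brennan et al. (2018). We verify the versions needed here.

*Conversion.* Put $\beta_0=1/(2\ell)$, and let $F_1$ be $\mathrm{Normal}(\beta_0,1)$ conditioned on $[-\ell,\ell]$. Its density is at most twice the standard normal density, so $F_0=2\,\mathrm{Normal}(0,1)-F_1$ is a distribution. Both can be sampled by rejection, with acceptance probability $1/2$. Stopping after $\lceil\ell^2\rceil$ trials causes a negligible error.

Map a bit $b$ to $z\sim F_b$, and then to the pair $(z\pm z')/\sqrt2$, where $z'$ is an independent standard normal variable. A fair bit gives two independent standard normal variables. A bit forced to equal one gives two independent $\mathrm{Normal}(\beta,1)$ variables, where $\beta=\beta_0/\sqrt2$, up to $o(n^{-2})$ in total variation.

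*Marking.* Suppose that $N'$ indices contain a hidden set of known size $\kappa'$. Add $3N'$ new indices, and draw $N''\sim\kappa'+\mathrm{Binomial}(4N'-\kappa',1/2)$. Mark all the old indices and $(N''-N')_+$ of the new ones. Then permute all the indices uniformly at random.

We have $N''\ge N'$ except with probability $e^{-N'/2}$. In that case, given the new position of the hidden set and any labels it carries, the other marked indices form a uniform subset of size $N''-\kappa'$. Up to $e^{-N'/2}$ in total variation, the marks are thus ones on the hidden set and independent fair bits elsewhere.

*Parameters.* We may assume $\varepsilon<1/2$. For (i), take $\eta=0$ and let $d$ be the largest power of two not exceeding $d_{\rm var}$. For (ii), take $\eta=1$ and use $d_{\rm con}$ instead. With $w$ as in (S.1), both choices give $d^{4s+1}\le Mw^{2\vartheta}$. Choose powers of two $\kappa_0$ and $r$ with
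$$d^{1/2-\varepsilon}/2<\kappa_0\le d^{1/2-\varepsilon},\qquad(d/w)^{1/2}\le r<2(d/w)^{1/2}.$$
In (i), and in (ii) for dense data, we have $w=d$ and $r=1$. In those cases we start from the problem in (H.1). For (ii) in general we start from the problem in (H.2). The graph has $N=d/16$ vertices. We describe the effect of each step under the alternative.

*Step 1.* Apply marking to the vertex set under (H.1), or separately within each group under (H.2). Join each new vertex to every other vertex by a fair bit, and regard the marks as loops. Convert each edge bit into the two corresponding off-diagonal entries of a matrix. Convert each loop bit into a diagonal entry, discarding the second variable.

Let $J$ be the clique. Up to $o(1)$ in total variation, the result is a matrix of size $d/4$ with mean $\beta1_J1_J^{\rm T}$ and independent standard normal noise.

*Step 2.* Let $O$ be block diagonal, with orthogonal $r\times r$ Hadamard blocks whose entries are $\pm r^{-1/2}$. Multiply the matrix by $O$ on the left and by $O^{\rm T}$ on the right.

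Each block contains at most one point of $J$. This is trivial if $r=1$. Under (H.2) it holds because $r$ divides the group size $d/(4\kappa_0)$. The noise keeps its law, and the mean becomes $(\beta/r)uu^{\rm T}$, where $u=r^{1/2}O1_J$. This vector has entries in $\{0,\pm1\}$, and exactly $\kappa=r\kappa_0$ of them are nonzero.

*Step 3.* Draw $p$ uniformly from $\{1,2\}$. If $p=2$, replace all entries that link the first and second halves of the indices by fresh standard normal variables. The mean is now $(\beta/r)\sum_{l\le p}u_lu_l^{\rm T}$, where $u_1=u$ if $p=1$, and $u_1,u_2$ are the two halves of $u$ if $p=2$.

Under (H.2), each half has $\kappa/2$ nonzero entries. Under (H.1), each has at least $\kappa/3$ with probability tending to one.

*Step 4.* Apply marking again, with the support of $u$ as the hidden set. Pad the matrix to size $d$ with standard normal entries, and permute its rows and columns together. Convert the marks to independent normal variables $z_a$ of unit variance. Their mean is $\beta$ on the hidden set and zero elsewhere.

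Multiply the off-diagonal entries by $\sigma_{\rm off}$. Replace diagonal entry $a$ by $\sigma_{\rm off}z_a/r$ plus independent centered normal noise of variance $\sigma_{\rm diag}^2-\sigma_{\rm off}^2/r^2$. This variance is nonnegative by the choice of $r$. Up to $o(1)$ in total variation, we now have a mixture of matrices $Y$ as in Lemma S.1.3, with $\delta=\sigma_{\rm off}\beta/r$.

*Step 5.* Conditions (S.2) hold, because $d^{4s+1}\le Mw^{2\vartheta}$ and
$$\delta\kappa/d=\beta\kappa_0/(\ell^3M^{1/2}),\qquad\kappa/d\le2w^{-1/2}d^{-\varepsilon}\le w^{-1/2}.$$
Moreover, $\delta\kappa/(3d)\ge C^{-1}\ell^{-4}d^{-\varepsilon}(d/M)^{1/2}$. Since $d\le M^{1/4}$, this exceeds $M^{-\varepsilon}\rho_{\rm var}$ in (i) and $M^{-\varepsilon}\rho_{\rm con}$ in (ii). Apply the map of Lemma S.1.3, run the selector on its output, and declare a clique if $\widehat p=p$.

*Errors of the test.* Under the alternative, the test errs with probability at most $\operatorname{err}(\widehat p,\mathcal P)+o(1)$, where $\mathcal P$ is the class in the theorem.

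Under the null hypothesis, the off-diagonal entries after Step 1 are independent standard normal variables, independent of the diagonal. Each half of the index set is a union of Hadamard blocks. After Step 2, the entries linking the halves are therefore still independent standard normal variables, independent of the other entries. So Step 3 leaves the law of the matrix unchanged, and the final data are independent of $p$. The test declares a clique with probability at most $1/2+o(1)$.

Finally, $d=d(n)\ge n^{1/(4s+1)}/2$. Given $N$, we can thus find in polynomial time the least $n$ with $d(n)=16N$, if there is one, and there is one for infinitely many $N$. All five steps take time polynomial in $N$. If $\limsup_n\operatorname{err}(\widehat p,\mathcal P)<1/6$, the sum of the errors of this test has lower limit below $2/3$. This contradicts the hypothesis. ∎
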